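# Structure from Counts

Claude

*Autonomous unpublished manuscript*

### How the frequencies of unambiguous lexical items determine a stochastic grammar up to compositional translation

We consider a learner who sees only the *bag* of each derivation, that is, the number of times each lexical item occurs in it. We assume that each item has a single first-order type, that all of its occurrences are observed, and that derivations come from a probabilistic context-free process. The main result is that any two such grammars with the same distribution of bags are related by two elementary operations, raising and reversal. Their derivations therefore correspond under a bijection defined in both directions by linear λ-terms, and every compositional interpretation of one, whether as sound, prosody or meaning, is also carried by the other. No further condition on the grammars or their probabilities is needed. We give a learner which converges with probability one to a grammar in the target's class. For almost all probabilities with finite expected derivation size, we also prove a sample bound polynomial in two moment parameters and the inverse of a separation parameter.

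**Keywords** Inductive inference, Strong generative capacity, Probabilistic grammars

## Introduction

A grammar may generate the right sentences with the wrong structures. For this reason Berwick et al. (2011) deny that results on learning string languages explain language acquisition. Case, Heinz and Kobele (2014) reply that a structure is right to the extent that it supports the observable facts, including meaning and prosody. They model these facts as views of a hidden *tectostructure*, and show that combining views can either help or hinder a learner. Their proposal leaves a basic question open: how much must a learner see before its structures are guaranteed to support the views it has *not* seen?

The classical guarantees come from data which display the structure. Sakakibara (1992) uses unlabeled derivation trees, and Kanazawa (1998) uses functor–argument structures. Mäkinen (1992), whose result is the main example of Case et al., uses the Szilard word, the sequence of rule names in preorder. The very simple grammars of Yokomori (2003) are those whose sentences are already Szilard words. Stochastic data allow the distribution of strings to be identified quite generally (Horning 1969; Angluin 1988), but this need not identify the grammar (Hsu et al. 2012). Structures have been learned from strings for certain substitutable grammars (Clark 2013), for probabilistic grammars meeting anchoring and other structural conditions (Clark and Fijalkow 2020; Clark 2021), and for synthetic families of uniform depth (Parley et al. 2026). These results exploit word order.

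Here we erase the order of the Szilard word and keep only the number of occurrences of each name. If the names are word senses, this is roughly the unstructured information with which cross-situational learning begins (Siskind 1996). If each rule introduces a word of its own, the counts can be read off the sentence, however its words have been moved.

We prove that the distribution of these counts suffices for every grammar. Theorem 9 describes all the grammars which share a given distribution, and corollary 10 shows that they support the same compositional interpretations. The key step is theorem 8, by which the possible systems of categories are exactly the maximal partitions of the lexicon satisfying certain identities on second moments. Categories can therefore be found by greedy merging. We retain Mäkinen's assumption that different rules have different observable names, so our results do not subsume those above which permit lexical ambiguity. We need no assumption about anchors, rank, recursion or word order.

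Several ingredients have precedents. The classification is in the spirit of Whitney's (1933) theorem on graphs with the same cycles. Its closest statistical relatives concern finite staged trees, whose equivalence is characterized through local operations by Görgen and Smith (2018), and through linear forms by Duarte et al. (2021). Those models have neither unbounded recursion nor several subderivations proceeding side by side. Raising is an analogue of weight pushing (Mohri 1997), and reversal is a form of the left-corner transform (Rosenkrantz and Lewis 1970). Our contribution is that these two operations are complete, and that the resulting classes are learnable.

## 1 Mathematical Preliminaries

Fix a finite nonempty set $R$ of *items* and a *root symbol* $0\notin R$, and let $R_0=R\cup\{0\}$. We write $[\phi]$ for the truth value, 0 or 1, of $\phi$, and $e_t$ for the unit vector at $t$.

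A *tectogrammar* $G$ over $R$ consists of a finite set $N$ of *categories*, a *head* $\mathrm{hd}(t)\in N$ for each $t\in R$, and a finite sequence of *argument* categories for each $t\in R_0$. We write $t:A\to B_1\cdots B_k$ if $t$ has head $A$ and arguments $B_1,\dots,B_k$. In that case $t(\tau_1,\dots,\tau_k)$ is an *$A$-tree* whenever each $\tau_j$ is a $B_j$-tree. A *complete tree* is formed in the same way with $t=0$. The derivation trees of any context-free or multiple context-free grammar have this form, with the rule names as items and the start symbol as the only argument of $0$.

Tectogrammars are assumed to be *reduced*: every category is the head of an item, and every item occurs in a complete tree. We disregard the names of categories and the order of arguments.

The vector $\mathtt{bag}(\tau)\in\mathbb N^{R_0}$ counts the symbols of $\tau$. For a bag $x$, we write $|x|$ for the sum of its coordinates, $T(x)$ for the number of complete trees with bag $x$, and $q^x$ for $\prod_{t\in R}q_t^{x_t}$. A *weighting* is a positive vector $p\in\mathbb R^R$ which sums to 1 over the items of each head, and for which $\sum_xT(x)p^x=1$. It generates trees from the top down by independent choices. Its *bag law* is $P(x)=T(x)p^x$.

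We recall two standard facts.

**(A)** If $q$ is positive and $Z=\sum_xT(x)q^x$ is finite, then the distribution $q^{\mathtt{bag}(\tau)}/Z$ on complete trees comes from a weighting (Abney et al. 1999; Chi 1999). For $t:A\to B_1\cdots B_k$ one takes $p_t=q_tZ_{B_1}\cdots Z_{B_k}/Z_A$, where $Z_C$ is the total weight of the $C$-trees.

**(B)** Given probabilities on the items of each head, let $Q_{AB}$ be the expected number of arguments $B$ of an item chosen at $A$. If $Q$ has spectral radius less than 1 (the *subcritical* case), then generation from any category halts almost surely, and the size of the resulting tree has an exponential tail (see Harris 1963 for the underlying theory).

Compositionality is understood as in de Groote (2001), except that we allow tuples. A tectogrammar is a typed signature whose atomic types are its categories and a further result type for $0$. An *interpretation* assigns a simple type to each atomic type, and to each symbol a closed λ-term of the corresponding type over some other signature. The value of a tree is obtained by substitution and normalization. The yield maps of multiple context-free grammars are interpretations, as are Montague-style meaning assignments. An interpretation is *linear* if its terms use every bound variable exactly once. Interpretations are closed under composition, and so are linear ones.

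## 2 The Bag View

### 2.1 Definitions

Two tectogrammars over $R$ are *intertranslatable* if there is a bag-preserving bijection between their complete trees such that it and its inverse are both given by linear interpretations. This is an equivalence relation.

For each category $A$ we define three vectors in $\mathbb R^{R_0}$. The vector $o_A$ is the indicator of the items with head $A$. The entry $i_A(t)$ is the number of arguments $A$ of $t$. Finally, $w_A=o_A-i_A$. Since every node other than the top one fills exactly one argument position,

$$w_B\cdot\mathtt{bag}(\tau)=[A=B]\quad\text{for every $A$-tree }\tau. \tag{1}$$

So the $w_A$ are linearly independent. Let $W$ be their span and $V=W^\perp$. The bags of complete trees lie in $V$. We put

$$n_A(x)=o_A\cdot x,\qquad V_0=\{u\in V:u_0=0\},\qquad \Omega=\{\mu\in V:\mu>0,\ \mu_0=1\}.$$

**Lemma 1.** *The set $\Omega$ is nonempty, and the following hold.*

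1. *For $\mu\in\Omega$, the numbers $p(\mu)_t=\mu_t/n_{\mathrm{hd}(t)}(\mu)$ form a subcritical weighting with mean bag $\mu$. Every weighting with a finite mean bag arises in this way.*
2. *For $\mu\in\Omega$, the matrix $L_{AB}=\sum_{\mathrm{hd}(t)=A}\mu_tw_B(t)$ is invertible.*
3. *The bags of complete trees span $V$.*

*Proof.* If a weighting $p$ has finite mean bag $\mu$, then $\mu\in\Omega$ and $\mu_t=p_t\,n_{\mathrm{hd}(t)}(\mu)$. Fact (A), applied to a small constant $q$, provides such a weighting.

Now let $\mu\in\Omega$, and consider the row vectors $n=(n_A(\mu))_A$ and $\iota=(i_A(0))_A$. The equations $w_A\cdot\mu=0$ say that $n=\iota+nQ$, where $Q$ belongs to $p(\mu)$. Thus $\sum_j\iota Q^j\le n$. As every category is reachable from the root, $\sum_jQ^j$ converges. Hence $p(\mu)$ is subcritical, $n=\iota(I-Q)^{-1}$ gives the expected number of nodes of each category, and the mean bag is $\mu$. Moreover $L=\mathrm{diag}(n)(I-Q)$ is invertible.

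The bag law of $p(\mu)$ is

$$P_\mu(x)=T(x)\,\mu^x\prod_A n_A(\mu)^{-n_A(x)}. \tag{2}$$

By (B), its moments are analytic in $\mu$ and may be differentiated term by term. The derivative of $\log P_\mu(x)$ in a direction $u\in V_0$ is

$$S_u(x)=\sum_{t\in R}\frac{x_tu_t}{\mu_t}-\sum_A\frac{n_A(x)\,n_A(u)}{n_A(\mu)}.$$

Differentiating $\mathbb E_\mu[x]=\mu$ gives

$$\mathbb E_\mu[x\,S_u(x)]=u. \tag{3}$$

The span of the bags therefore contains both $V_0$ and $\mu$, and so equals $V$. □

Subcriticality is an open condition. We may thus use either $\mu$ or $p$ as coordinates on $\Omega$, and may vary the probabilities at one category slightly while fixing those at all others.

A *heading* of $G$ is a map $\mathrm{hd}':R\to N$ whose indicator vectors satisfy $o'_A-o_A\in W$ for all $A$. In other words, it reclassifies the items without changing the number of nodes of any category in any complete tree. Every heading is onto, and so partitions $R$ into $|N|$ blocks.

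We now define the two operations.

*Raising.* Choose a category $B$ and a vector $h\in\mathbb N^N$ with $h_B=0$ such that $i'_B=i_B-\sum_Ch_Cw_C$ is nonnegative. Give each symbol $t$ exactly $i'_B(t)$ arguments $B$, and change nothing else. The inverse of a raising is a *lowering*.

*Reversal.* Call $G$ *threaded* if its categories are divided into groups, each with one distinguished *base* category, so that two conditions hold. The root has only base arguments. Each item has at most one non-base argument, and this lies in the group of its head. The *tail* of an item is its non-base argument if it has one, and otherwise the base of its head's group. The reversal of $G$ exchanges the head and tail of every item. Thus the new head of $t$ is its old tail, and its new arguments are its old base arguments, together with its old head if that is not a base.

**Lemma 2.** *Let $G'$ come from $G$ by raising, lowering or reversal. Then $G$ and $G'$ are intertranslatable, $W'=W$, the head map of $G'$ is a heading of $G$, and $P'_\mu=P_\mu$ for all $\mu\in\Omega$.*

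*Proof.* For raising, we map each $C$-tree of $G$ to a $C$-tree of $G'$ together with a list of $h_C$ many $B$-trees of $G'$. Suppose its top symbol is $t$, and translate the immediate subtrees. Collect in a fixed order the translated $B$-arguments and the lists returned by the other arguments. This pool has size

$$i_B(t)+\sum_{C'}h_{C'}i_{C'}(t)=i'_B(t)+h_C.$$

Use its first $i'_B(t)$ members as the $B$-arguments of $t$, and return the rest. At the root do the same with $0$ in place of $h_C$. This is a linear interpretation, which gives $C$ the tuple type $C\times B^{h_C}$.

The step is undone by reassembling the pool and distributing it in the same order. By induction on total size, the map is a bijection. Its inverse is the linear interpretation which gives $C$ the type $B^{h_C}\to C$ and performs this distribution at each symbol. This also deals with lowering.

For reversal, a tree of base category $Z$ decomposes uniquely into a *spine* $t_1,\dots,t_k$ and side trees of base categories. Here the head of $t_1$ and the tail of $t_k$ are $Z$, and for $j<k$ the tail of $t_j$ is the non-base head of $t_{j+1}$. Reverse the spine and treat the side trees recursively. To express this as an interpretation, fix the base categories and give a non-base $C$ in the group of $Z$ the type $C\to Z$. Interpret $t$ by

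$$\lambda\vec y\,K\,a.\ K(t\,\vec y\,a),$$

where $\vec y$ are the side arguments, $a$ is omitted if the head of $t$ is a base, and $K$ is omitted if its tail is a base. The same construction for $G'$ gives the inverse.

In each case bags are preserved, so $G'$ is reduced, $T'=T$, and $V'=V$ by lemma 1. Raising leaves heads unchanged. Under reversal $o'_C=i_C=o_C-w_C$ for non-base $C$, and the sum of the $o_C$ over each group is unchanged. Hence the new head map is a heading, and (2) gives $P'_\mu=P_\mu$. □

### 2.2 Intuition

Suppose that verbs select determiners and that every determiner selects a noun. After raising, verbs select both a determiner and a noun. We can then lower the determiner into the noun, so that verbs select nouns and nouns select determiners.

Agreement blocks this. Suppose that

$$\textit{this}:\mathrm{DP}\to\mathrm{Sg},\qquad \textit{these}:\mathrm{DP}\to\mathrm{Pl},\qquad \textit{dog}:\mathrm{Sg}\to\varepsilon,\qquad \textit{dogs}:\mathrm{Pl}\to\varepsilon.$$

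No argument is now common to all determiners. Reversal still applies, and yields $\textit{dog}:\mathrm{DP}\to\mathrm{Sg}$ and $\textit{this}:\mathrm{Sg}\to\varepsilon$, and likewise in the plural.

Counts thus cannot settle whether determiners or nouns are heads. By lemma 2, neither can the availability of a compositional interpretation, since an interpretation of one analysis becomes one of the other after a shift of types. We will show that every question left open by counts is of this kind.

### 2.3 Relations to Gold Learning

A text in the sense of Gold (1967) shows which bags are possible, but not how probable they are. This is too little.

**Theorem 3.** *No learner converges, on every text for the set of bags of every tectogrammar $G$, to a tectogrammar intertranslatable with $G$.*

*Proof.* Let the root of $G$ have the argument $A$, and take the items

$$a:A\to A,\qquad b:A\to A,\qquad c:A\to B,\qquad d:B\to\varepsilon.$$

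Let $G'$ have $b:B\to B$ instead. The bags of both are those of the words $a^ib^jcd$, so they have the same texts. But $G$ has $\binom{i+j}{i}$ trees with such a bag, and $G'$ has one. No tectogrammar is intertranslatable with both. □

The example contrasts freely ordered modifiers with modifiers in a fixed hierarchy. Frequencies will distinguish them even though their order is never observed.

### 2.4 Normal Forms

We first show that heads and the space $W$ determine a tectogrammar up to raising and lowering. Call $G$ *raised* if, for all categories $B$ and $C$, some $C$-tree contains no symbol with an argument $B$. Let

$$\mathrm{Rep}(B)=\{c\in\mathbb R^{R_0}:c\ge0,\ c-o_B\in W\}.$$

Each $c\in\mathrm{Rep}(B)$ is uniquely of the form $i_B+\sum_C\alpha_Cw_C$. If $G$ is raised, let $y$ be the bag of a $C$-tree with $i_B\cdot y=0$. By (1),

$$\alpha_C=c\cdot y\ge0. \tag{4}$$

In particular, the $\alpha_C$ are then integers whenever $c$ is integral.

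**Lemma 4.** *Every $G$ can be turned into a raised tectogrammar $G^\uparrow$ by raisings. The result depends only on $\mathrm{hd}$ and $W$. It can be computed in polynomial time from $\mathrm{hd}$ and any set of bags spanning $V$.*

*Proof.* Suppose that the pair $B,C$ violates the definition. Then $C\ne B$, since a smallest $B$-tree has no proper $B$-subtree. For $A\neq B$, let $h_A$ be the least number of maximal $B$-subtrees in an $A$-tree, and let $h_B=0$. Every item satisfies $h_{\mathrm{hd}(t)}\le i_B(t)+\sum_Ah_Ai_A(t)$, so $h$ defines a raising. By the bijection in lemma 2, this raising does not increase the least size of an $A$-tree for any $A$. It decreases that size for $C$, because $h_C>0$. So repeated raising terminates.

Now suppose that $G$ is raised. List $R_0$, starting with $0$, so that the head of each item is an argument of an earlier symbol. We claim that

$$i_B(t)=\max\{c(t):c\in\mathrm{Rep}(B),\ c(t')=i_B(t')\text{ for all $t'$ before $t$}\}. \tag{5}$$

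The vector $c=i_B$ is feasible. For any feasible $c$ we have

$$c(t)=i_B(t)+\alpha_{\mathrm{hd}(t)}-\sum_Ci_C(t)\alpha_C,$$

where the middle term is taken to be zero at the root. If that term is zero, then (4) gives $c(t)\le i_B(t)$, with equality only if $\alpha$ vanishes on all arguments of $t$. By induction along the list, agreement on the earlier symbols forces $\alpha_{\mathrm{hd}(t)}=0$. This proves (5).

The sets $\mathrm{Rep}(B)$ depend only on $\mathrm{hd}$ and $W$, and the list can be constructed as the arguments are found. Thus $|N|\,|R_0|$ linear programs determine the grammar. Their optimal values are integers bounded by the size of the largest given bag, since every symbol occurs in one of those bags. □

Next we show that a single reversal realizes any heading.

**Lemma 5.** *For every heading $\mathrm{hd}'$ of $G$ there is a threaded tectogrammar $G^*$, with the same head map and the same space $W$ as $G$, whose reversal has head map $\mathrm{hd}'$.*

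*Proof.* We may assume that $G$ is raised. By (4),

$$o'_A=i_A+\sum_C\alpha_{AC}w_C$$

with $\alpha_{AC}\in\mathbb N$. Summing over $A$ and using $\sum_Ao'_A=\sum_Ao_A$, we find that $\sum_A\alpha_{AC}=1$ for every $C$. So there is a function $\sigma:N\to N$ with

$$o'_A=i_A+\sum_{\sigma(C)=A}w_C. \tag{6}$$

Group together the categories whose orbits under $\sigma$ enter the same cycle, and choose a base on each cycle. Fixed points count as cycles. Summing (6) over a group shows that the $o'_A$ and the $o_A$ have the same sum there. Hence $\mathrm{hd}(t)$ and $\mathrm{hd}'(t)$ always lie in the same group.

Obtain $G^*$ from $G$ by deleting all non-base arguments, and then giving each item $t$ the argument $\mathrm{hd}'(t)$ if this is not a base. Then $G^*$ is threaded, and the tail of $t$ is $\mathrm{hd}'(t)$. For a base $A$ we have $w^*_A=w_A$. For any other $A$,

$$w^*_A=o_A-o'_A=w_A-\sum_{\sigma(C)=A}w_C.$$

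Each $C$ in this sum is either a base, or is one more $\sigma$-step away from its base than $A$ is. The change of vectors is therefore triangular with unit diagonal, and the $w^*_A$ form a basis of $W$.

It remains to check that $G^*$ is reduced. Fix $\mu\in\Omega$. The matrix $L^*_{AB}=\sum_{\mathrm{hd}(t)=A}\mu_tw^*_B(t)$ comes from $L$ by a change of basis, and so is invertible. Suppose that the set $Y$ of categories unreachable from the root of $G^*$ is nonempty. For $B\in Y$, column $B$ of $L^*$ vanishes outside $Y$, and its sum is $w^*_B\cdot\mu+i^*_B(0)=0$. These $|Y|$ columns lie in a space of dimension $|Y|-1$, which is a contradiction.

So every category is reachable. The argument for subcriticality in lemma 1 used only reachability and $\mu\in\Omega$, and hence applies to $G^*$. By (B) every category has a tree, and it follows that every item occurs in a complete tree. □

### 2.5 Categories from Second Moments

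For items $r,s,t,t'$ we define the following analytic functions on $\Omega$:

$$D_{rs}=\frac{\mathbb E_\mu[x_rx_s]-[r=s]\mu_r}{\mu_r\mu_s},\qquad \Delta(r,s;t,t')=D_{rt}-D_{st}-D_{rt'}+D_{st'}.$$

We call the functions $\Delta$ *contrasts*. A partition of $R$ is *null* if $\Delta(r,s;t,t')$ vanishes identically whenever $r,s$ share a block and $t,t'$ share a block. The partition into singletons is null, and so is every refinement of a null partition.

Call $a\in\mathbb R^R$ *centered* at $\mu$ if $\sum_{\mathrm{hd}(t)=A}\mu_ta_t=0$ for every $A$.

**Lemma 6.** *If $a$ and $b$ are centered at $\mu$, then $\mathbb E_\mu[(a\cdot x)(b\cdot x)]=\sum_t\mu_ta_tb_t$. The partition of $R$ by heads is null.*

*Proof.* For small $\xi$ and $\zeta$, the numbers $p_t(1+\xi a_t+\zeta b_t)$ form a subcritical weighting. Therefore

$$\mathbb E_\mu\prod_t(1+\xi a_t+\zeta b_t)^{x_t}=1.$$

The mixed derivative at $\xi=\zeta=0$ gives the first claim. For the second, take $a=e_r/\mu_r-e_s/\mu_s$ and $b=e_t/\mu_t-e_{t'}/\mu_{t'}$. □

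The next lemma is the central one. If two items behave statistically as though they had the same head, then some heading does give them the same head, and it does so without disturbing compatible identifications.

**Lemma 7.** *Suppose that $\Delta(r,s;r,s)\equiv0$. Then there is a heading $\mathrm{hd}'$ such that*

1. *$\mathrm{hd}'(r)=\mathrm{hd}'(s)$, and*
2. *$\mathrm{hd}'(t)=\mathrm{hd}'(t')$ whenever $\mathrm{hd}(t)=\mathrm{hd}(t')$ and $\Delta(r,s;t,t')\equiv0$.*

*Proof.* Let $A=\mathrm{hd}(r)$ and $B=\mathrm{hd}(s)$. If $A=B$ we take $\mathrm{hd}$ itself, so assume $A\ne B$. As functions of $\mu$, define

$$v=\mathbb E_\mu\Big[x\Big(\frac{x_r}{\mu_r}-\frac{x_s}{\mu_s}\Big)\Big],\qquad k_t=D_{rt}-D_{st},\qquad k_C=\frac{n_C(v)}{n_C(\mu)},$$

for $t\in R$ and $C\in N$. Then $v\in V_0$ and

$$v_t=\mu_tk_t+[t=r]-[t=s]. \tag{7}$$

Also $\Delta(r,s;t,t')=k_t-k_{t'}$, so the hypothesis says that $k_r\equiv k_s$. We call the functions $k_t$ and $k_C$ the *colors* of $t$ and $C$.

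*Step 1: items and categories of each color are equally numerous.* For $j\ge0$ and $x\in V$, put

$$F_j(x)=\sum_{t\in R}x_tk_t^{\,j}-\sum_Cn_C(x)k_C^{\,j}.$$

We show that $F_j(x)=0$ for all $j$, $x$ and $\mu$. This is clear for $j=0$. By (7), $F_1(x)=S_v(x)-(x_r/\mu_r-x_s/\mu_s)$, so (3) gives $\mathbb E_\mu[xF_1(x)]=0$. Since $F_1$ is linear, $\mathbb E_\mu[F_1(x)^2]=0$. Thus $F_1$ vanishes on all bags, and hence on $V$.

Suppose that $F_j$ vanishes, where $j\ge1$. Substituting $x=v$ and using (7),

$$0=F_j(v)=F_{j+1}(\mu)+k_r^{\,j}-k_s^{\,j}=F_{j+1}(\mu).$$

This holds for every $\mu$, so we may differentiate it in a direction $u\in V_0$. Writing a dot for the derivative, we have $\dot v\in V_0$ and

$$\mu_t\dot k_t=\dot v_t-u_tk_t,\qquad n_C(\mu)\dot k_C=n_C(\dot v)-n_C(u)k_C.$$

Consequently

$$0=F_{j+1}(u)+(j+1)\big(F_j(\dot v)-F_{j+1}(u)\big)=-jF_{j+1}(u).$$

As $V_0$ and $\mu$ span $V$, the induction is complete.

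Colors are analytic and $\Omega$ is convex, so distinct colors take distinct values on a dense set of points. At any such point, the equations $F_j=0$ form a Vandermonde system. It follows that for every color $\kappa$,

$$\sum_{t:\,k_t=\kappa}x_t=\sum_{C:\,k_C=\kappa}n_C(x)\qquad\text{for all }x\in V. \tag{8}$$

*Step 2: the graph of colors.* Call a category *active* if one of its items differs from it in color. Summing (7) over the items with head $C$ gives

$$k_C=\sum_{\mathrm{hd}(t)=C}p_tk_t+\frac{[C=A]-[C=B]}{n_C(\mu)}. \tag{9}$$

Thus $A$ and $B$ are active, and the color of any other category is the average of the colors of its items.

Form a directed graph on the colors, with an edge from $k_{\mathrm{hd}(t)}$ to $k_t$ for each item $t$. By (8) with $x=\mu$, the weights $\mu_t$ form a positive circulation. So every connected component is strongly connected.

A component containing neither $k_A$ nor $k_B$ is a single vertex. To see this, evaluate at a point where distinct colors have distinct values. By (9), all edges leaving the largest color of the component are loops, and the claim follows from strong connectivity. Hence every active category has its color in the union $K$ of the components of $k_A$ and $k_B$.

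*Step 3: each color in $K$ belongs to exactly one active category.* For each $\kappa\in K\setminus\{k_A,k_B\}$, choose a category $C_\kappa$ of color $\kappa$ with an item whose color is closer in the graph to $\{k_A,k_B\}$. These categories are active.

Consider the Markov chain on $K$ which moves from $\kappa$ to $k_t$ by choosing an item $t$ with head $C_\kappa$ according to $p$, and which stops on $\{k_A,k_B\}$. It stops almost surely. Let $\varphi(\kappa)$ be the probability that, started at $\kappa$, it stops at $k_A$. Iterating (9) gives

$$\kappa=\varphi(\kappa)\,k_A+(1-\varphi(\kappa))\,k_B\qquad(\kappa\in K). \tag{10}$$

If $k_A$ and $k_B$ were the same color, then $K$ would be a singleton and $A$ would not be active. So they are different.

Let $C$ be a category with color in $K$ other than $A$, $B$ and the $C_\kappa$. Substituting (10) in (9) and cancelling $k_A-k_B$, we obtain

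$$\sum_{\mathrm{hd}(t)=C}p_t\big(\varphi(k_t)-\varphi(k_C)\big)\equiv0.$$

The function $\varphi$ depends only on the probabilities at the categories $C_\kappa$. Those at $C$ can be varied independently of them, over an open subset of their simplex. Hence every coefficient $\varphi(k_t)-\varphi(k_C)$ vanishes, and by (10) $C$ is not active. The active categories are therefore $A$, $B$ and the $C_\kappa$, one for each color in $K$.

*Step 4: the heading.* If $\mathrm{hd}(t)$ is inactive, let $\mathrm{hd}'(t)=\mathrm{hd}(t)$. Otherwise $k_t\in K$, and we let $\mathrm{hd}'(t)$ be the active category of color $k_t$.

Take an active category $C$, and consider (8) for $\kappa=k_C$. Each inactive category of this color contributes the same amount to both sides. Removing these contributions leaves $o'_C\cdot x=n_C(x)$ for all $x\in V$. For inactive $C$ we have $o'_C=o_C$. So $\mathrm{hd}'$ is a heading.

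Property 1 holds because $A$ and $B$ are active and $k_r\equiv k_s$. Property 2 holds because $\mathrm{hd}'(t)$ depends only on the head and the color of $t$. □

**Theorem 8.** *A partition of $R$ is null if and only if it refines the partition induced by some heading of $G$. Hence the maximal null partitions are exactly those induced by headings.*

*Proof.* By lemmas 2, 4 and 5, each heading is the head map of a tectogrammar obtained from $G$ by our operations. That tectogrammar has the same laws $P_\mu$, the same contrasts and the same headings as $G$. By lemma 6 its head partition is null, and so are the refinements of that partition.

Conversely, let $\pi$ be null. Choose partitions $\pi_0,\dots,\pi_l=\pi$, where $\pi_0$ consists of singletons and each step merges two blocks. Suppose that $\pi_j$ refines the partition of a heading, and realize this heading by a tectogrammar as above. Take $r$ and $s$ from the two blocks merged at the next step. As $\pi$ is null, $\Delta(r,s;r,s)\equiv0$, and $\Delta(r,s;t,t')\equiv0$ whenever $t,t'$ share a block of $\pi_j$. Lemma 7, applied to this tectogrammar, gives a heading whose partition is refined by $\pi_{j+1}$. The first claim follows by induction. The second follows because all headings induce partitions with $|N|$ blocks. □

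### 2.6 The Landscape of Equivalence

We can now prove the main theorem.

**Theorem 9.** *For reduced tectogrammars $G$ and $G'$ over the same items, the following are equivalent.*

1. *Some weighting of $G$ and some weighting of $G'$ have the same bag law.*
2. *$W'=W$ and, after renaming categories, the head map of $G'$ is a heading of $G$.*
3. *$G'$ can be obtained from $G$ by raisings, lowerings and at most one reversal.*
4. *$G$ and $G'$ are intertranslatable.*
5. *$G$ and $G'$ have the same number of complete trees with each bag.*

*Proof.* (1 ⇒ 2) Multiply the common law by $2^{-|x|}$ and normalize. By (A) and lemma 1, the result is both $P_\nu$ and $P'_\nu$, where $\nu$ is its mean. The two grammars have the same bags, so $W'=W$, $\Omega'=\Omega$ and $|N'|=|N|$.

For any $\mu\in\Omega$, put $q_t=p(\mu)_t/p(\nu)_t$. Then

$$P_\mu(x)=q^xP_\nu(x)=q^xP'_\nu(x).$$

By (A), the right-hand side is the bag law of a weighting of $G'$. Its mean is $\mu$, so it is $P'_\mu$. The two grammars thus have the same contrasts. By lemma 6 the head partition of $G'$ is null for $G$, and by theorem 8 it refines the partition of a heading of $G$. Both partitions have $|N|$ blocks, so they coincide.

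(2 ⇒ 3) Let $G^*$ be given by lemma 5 for the head map of $G'$, and let $H$ be its reversal. By lemma 4, $G^\uparrow=(G^*)^\uparrow$ and $H^\uparrow=(G')^\uparrow$.

(3 ⇒ 4) is lemma 2, and (4 ⇒ 5) is immediate.

(5 ⇒ 1) Take any weighting $p$ of $G$, and apply (A) to $G'$ with $q=p$. □

Condition 2 asks whether two subspaces are equal and whether two lists of vectors agree modulo them, up to order. All five conditions can therefore be decided in polynomial time. The consequence for interpreted learning is the following.

**Corollary 10.** *Suppose that weightings of $G$ and $G'$ have the same bag law. For any interpretations $g_1,\dots,g_k$ of $G$ there are interpretations $g'_1,\dots,g'_k$ of $G'$ such that $\langle\mathtt{bag},g_1,\dots,g_k\rangle$ and $\langle\mathtt{bag},g'_1,\dots,g'_k\rangle$ have the same joint distribution, and in particular the same observable language. If $g_j$ is linear, so is $g'_j$.*

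*Proof.* Let $\Theta$ be the bijection from the complete trees of $G'$ to those of $G$ given by theorem 9, and put $g'_j=g_j\circ\Theta$. In either grammar a tree with bag $x$ has probability $P(x)/T(x)$, so $\Theta$ preserves probabilities. □

If every category passes two traditional tests for constituency, replacement by a pro-form and coordination, then no ambiguity remains at all.

**Corollary 11.** *Suppose that every category $A$ of $G$ has an item of type $A\to\varepsilon$ and an item of type $A\to AA$. Then every tectogrammar which shares a bag law with $G$ is $G$ itself, up to the names of categories and the order of arguments.*

*Proof.* The items without arguments make $G$ raised. If $G'$ shares a bag law with $G$, then $o'_B$ and $i'_B$ lie in $\mathrm{Rep}(B)$ by theorem 9.

Let $c=i_B+\sum_C\alpha_Cw_C$ be an integral member of $\mathrm{Rep}(B)$. Its value at the coordinator of a category $C\ne B$ is $-\alpha_C$, so $\alpha_C=0$ by (4). Since $B$ is reachable, some symbol $t$ has an argument $B$ without having head $B$. There $c(t)=(1-\alpha_B)i_B(t)$, so $\alpha_B\in\{0,1\}$. Hence $c$ is $i_B$ or $o_B$.

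The item $B\to\varepsilon$ has some head in $G'$, and among all the vectors $i_C$ and $o_C$ only $o_B$ is nonzero at this item. Therefore $o'_B=o_B$. As $w'_B\ne0$, we also have $i'_B=i_B$. □

## 3 Learning from Bags

We now let the learner receive independent bags from an unknown weighted tectogrammar. It is told nothing about the categories, and takes $R$ to be the set of items seen so far.

Given the sample and a set $\mathcal Z$ of quadruples of items, the learner proceeds as follows.

1. Start with the partition of $R$ into singletons.
2. As long as possible, merge the first pair of blocks, in a fixed order, for which the resulting partition passes this test: $(r,s;t,t')\in\mathcal Z$ whenever $r,s$ share a block and $t,t'$ share a block.
3. Take the blocks as categories and the span of the sample as $V$, and compute the arguments by (5).

If the last step fails to produce a tectogrammar, or produces a value exceeding the size of the largest bag, the learner returns a default. The procedure takes polynomial time.

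Suppose that the sample spans $V$, and that $\mathcal Z$ is *correct*, meaning that it consists of exactly the quadruples whose contrasts vanish identically. The final partition is then null, and so refines that of a heading by theorem 8. The refinement cannot be proper, since otherwise a further merge would be possible. By lemmas 2, 4 and 5, the output is the raised tectogrammar with this head map and the space $W$. It is intertranslatable with the target by theorem 9, and it does not depend on which spanning sample was used. It remains to find $\mathcal Z$.

**Theorem 12.** *There is a deterministic learner, computing each conjecture in time polynomial in the total size of the bags seen, with the following property. For every reduced tectogrammar $G$ and every weighting, with probability one its conjectures are eventually a fixed tectogrammar $H$ intertranslatable with $G$, and its estimated probabilities converge to a weighting of $H$ with the target's bag law.*

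*Proof.* A contrast may vanish accidentally at the target weighting, and the target's moments may be infinite. We avoid both problems by reweighting the sample.

Let $P$ be the target law, and let $U$ be the interior of the set of positive $\theta\in\mathbb R^R$ with $\sum_x\theta^xP(x)<\infty$. This set is convex in logarithmic coordinates and contains $[\frac14,\frac12]^R$. For $\theta\in U$, the law proportional to $\theta^xP(x)$ is some $P_\mu$, by (A) and lemma 1. Every $P_\mu$ occurs in this way, since by (B) the point $\theta_t=p(\mu)_t/p_t$ lies in $U$.

With expectations taken under $P$, define

$$\eta_r=\mathbb E[\theta^xx_r],\qquad \eta_{rs}=\mathbb E\big[\theta^x(x_rx_s-[r=s]x_r)\big],$$

$$\Gamma(\theta)=\eta_{rt}\eta_s\eta_{t'}-\eta_{st}\eta_r\eta_{t'}-\eta_{rt'}\eta_s\eta_t+\eta_{st'}\eta_r\eta_t.$$

Then $\Gamma(\theta)$ is a positive multiple of $\Delta(r,s;t,t')$ at the corresponding $\mu$, and it is analytic on $U$. Fix a polynomial-time enumeration $\theta^{(1)},\theta^{(2)},\dots$ of the dyadic points of $[\frac14,\frac12]^R$. The contrast vanishes identically if and only if $\Gamma$ vanishes at all these points.

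After $n$ examples, estimate the $\eta$'s at the first $n$ points by sample averages. Put a quadruple into $\mathcal Z$ if all $n$ resulting estimates of $\Gamma$ have absolute value at most $n^{-1/3}$.

The quantities being averaged lie in $[0,1]$, because $j2^{-j}$ and $j(j-1)2^{-j}$ do for all $j\in\mathbb N$. Errors of at most $\epsilon$ in the $\eta$'s thus cause an error of at most $12\epsilon$ in $\Gamma$. By Hoeffding's inequality, the probability that some estimate of some $\Gamma$ at stage $n$ is off by more than $n^{-1/3}$ is at most

$$4n|R|^2\exp(-n^{1/3}/72).$$

These bounds are summable, so almost surely this happens only finitely often. After that, identically zero contrasts are always accepted. Any other contrast has $\Gamma\neq0$ at some fixed point of the enumeration, and is eventually always rejected. So $\mathcal Z$ is eventually correct. The sample almost surely comes to span $V$, and the conjectures then stabilize on some $H$ as required.

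By theorem 9 and (A), $P$ is the bag law of a weighting $p'$ of $H$, so we may regard the sample as generated by $p'$. Estimate $p'_t$ by the total count of $t$, divided by the total count of the items with the same head in $H$. The successive choices at each category are independent and identically distributed, and there are almost surely infinitely many of them. The strong law of large numbers gives convergence. □

For typical weightings no reweighting is needed, and we can bound the number of examples. For $0<\gamma\le1$, say that $\mu\in\Omega$ is *$\gamma$-separated* if every contrast which does not vanish identically has absolute value at least $\gamma$ at $\mu$. There are finitely many contrasts and they are analytic. So for every $G$, almost every $\mu\in\Omega$ is $\gamma$-separated for some $\gamma$.

**Theorem 13.** *Suppose that the target has a finite mean bag $\mu$ which is $\gamma$-separated. Let $m=\min_{t\in R_0}\mu_t$ and $M=\mathbb E|x|^4$. Given $\gamma$, $\delta$ and*

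$$O\!\left(\frac{M^3}{\gamma^2m^6}\,\log\frac{2|R|}{\delta}\right)$$

*independent bags, a polynomial-time learner returns a tectogrammar intertranslatable with the target with probability at least $1-\delta$.*

*Proof.* The variables $x_r$ and $x_rx_s-[r=s]x_r$ have mean and variance at most $M$. Estimate their means by taking the median of the averages of $O(\log(2|R|/\delta))$ equal batches. By the inequalities of Chebyshev and Hoeffding, batches of size $O(M/\epsilon^2)$ make all errors at most $\epsilon$, with probability at least $1-\delta/2$.

For $\epsilon\le m/2$, the resulting error in each $D_{rs}$ is $O(M\epsilon/m^3)$. Taking $\epsilon$ to be a small constant times $\gamma m^3/M$ makes the error in every contrast less than $\gamma/2$. The quadruples whose estimated contrasts are less than $\gamma/2$ in absolute value then form the correct set $\mathcal Z$.

It remains to span $V$. If the bags seen so far do not, then some $\lambda\in\mathbb R^{R_0}\setminus W$ is orthogonal to all of them. Adding a member of $W$ to $\lambda$ does not change its values on bags. As $L$ is invertible, we may therefore assume that the restriction of $\lambda$ to $R$ is centered. Using lemma 6,

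$$\mathbb E(\lambda\cdot x)^2=\sum_{t\in R_0}\mu_t\lambda_t^2\ge m\|\lambda\|_\infty^2,\qquad \mathbb E(\lambda\cdot x)^4\le M\|\lambda\|_\infty^4.$$

By the Cauchy–Schwarz inequality, the next bag has $\lambda\cdot x\ne0$, and so enlarges the span, with probability at least $m^2/M$. Now $\dim V\le|R_0|\le M/m$. Hence $O\big((M/m+\log(2/\delta))M/m^2\big)$ bags span $V$ with probability at least $1-\delta/2$, which is within the stated bound. □

Finally, suppose that each item is pronounced as a word of its own, and that each sentence contains this word as often as its derivation contains the item. This holds of very simple grammars. More generally, it holds of non-deleting multiple context-free grammars of any dimension and rank in which each rule introduces one word and no two rules introduce the same word. The bag is then a function of the sentence, and theorem 12 and corollary 10 give the following.

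**Corollary 14.** *For such grammars, independent random sentences alone suffice to converge, with probability one, to a tectogrammar which supports all compositional interpretations of the target, with their joint distribution. The learner need not know how words are ordered.*

## Conclusion

Case, Heinz and Kobele propose to judge structures by the observable facts they support. For stochastic grammars with observable, unambiguous items, we have shown that a single weak view already settles this matter. Any tectogrammar which gets the distribution of counts right can carry every compositional account of word order, prosody and meaning that the target can. The disagreements which remain concern where an obligatory argument is attached and which end of a spine is its head. Theorem 3 shows that frequencies are essential to this guarantee.

The results have three limitations. First, they show that the learned grammar admits the right interpretations, possibly at higher types. Finding those interpretations requires data from the other views. Second, we prove no lower bound on $\gamma$, so theorem 13 is not a polynomial bound in the size of the grammar alone. Third, we do not treat silent or homophonous items. In particular, for a formalism such as minimalist grammars, in which one word may correspond to several first-order rules, the theorems apply to counts of those rules rather than to counts of words.

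The last restriction cannot simply be dropped, since counts do not distinguish two homophones of the same type from a single item. It does suggest a specific role for the additional sources of information in interpreted learning. If meaning and prosody tell the learner which items were used, then their frequencies determine, up to compositional translation, how they were put together.
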